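# THE MINIMAX ROUND COMPLEXITY OF FEDERATED LEARNING FOR PL OBJECTIVES IN THE INTERPOLATION REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedAvg converges linearly, without bounds on heterogeneity or variance, when the sample losses are smooth, the model interpolates, and the global and local losses satisfy the Polyak-Łojasiewicz (PL) inequality. We determine how fast any randomized algorithm can be under these assumptions. Let $\kappa$ be the condition number, $N$ the number of clients and $T$ the number of gradients per client per round. If each sample is queried once, as in FedAvg, the optimal number of rounds with a server is $\Theta((\kappa+\kappa^2/(NT))\log(1/\epsilon))$. Local steps therefore cannot beat minibatching, and the known $\kappa^2$ rate of SGD is optimal among all such algorithms. If samples can be queried again, $\kappa^2$ becomes $\kappa^{3/2}$. We also find the optimal rates for identical clients and extend the results to decentralized networks.

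## 1 INTRODUCTION

In federated learning, clients alternate between local computation and communication. Overparameterized models can fit the data of all clients at once, which makes the usual heterogeneity assumptions unnecessary. Maralappanavar et al. (2023) made this precise for non-convex losses. Under sample-wise smoothness, interpolation and the PL inequality, they bound the number of FedAvg rounds by $\mathcal O(T^{3/2}\log(1/\epsilon))$ with a server and by $\mathcal O(T^2\log(1/\epsilon))$ on a graph.

These bounds grow with the local work $T$, although local work is meant to save communication. This raises the question:

*How many rounds do these assumptions require, and can local computation reduce that number?*

The question is nontrivial even for one client. SGD uses $\mathcal O(\kappa^2\log(1/\epsilon))$ samples (Bassily et al., 2018), a factor $\kappa$ more than for convex losses. The standard lower bounds for SGD place the noise on the next undiscovered coordinate. Such noise changes abruptly with the query point, which smooth sample losses do not permit.

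**Contributions.**

- We determine the minimax number of rounds in the server setting, up to absolute constants, in the four cases of Table 1.
- We prove that the factor $\kappa^2$ is unavoidable when samples are queried once. The proof uses a chain of hidden vectors that all have to be read through one shared block of coordinates. The noise stays on that block, so the sample losses remain smooth.
- For identical clients with fresh samples we determine the minimax rate on every graph. For heterogeneous clients we determine it on rings, paths and grids.

The lower bounds are the main new results. The matching algorithms are built from standard tools.

| Samples | Identical clients | Heterogeneous clients |
|---|---|---|
| Fresh | $\min\left\{\frac{\kappa^2}{T},\ \kappa+\frac{\kappa^2}{NT}\right\}$ | $\kappa+\frac{\kappa^2}{NT}$ |
| Stored | $\min\left\{\frac{\kappa^{3/2}}{T},\ \frac{\kappa}{\sqrt T}+\frac{\kappa^{3/2}}{NT}\right\}$ | $\kappa+\frac{\kappa^{3/2}}{NT}$ |

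Table 1: Minimax rounds in the server setting, per unit of $\log(1/\epsilon)$. Earlier work is discussed in Appendix A.3.

## 2 PROBLEM SETUP AND ASSUMPTIONS

Client $k$ has a distribution $\mathcal D_k$ and a loss $\Phi_k(w)=\mathbb E_{\xi\sim\mathcal D_k}\Phi_{k,\xi}(w)$ on $\mathbb R^d$. The objective is $\Phi=\frac1N\sum_k\Phi_k$.

**Assumption 1** (Sample-wise smoothness). Every $\Phi_{k,\xi}$ is $L$-smooth.

**Assumption 2** (Interpolation). Every $\Phi_{k,\xi}$ is nonnegative, and all of them vanish at a common point.

**Assumption 3** (Global and local PL). For all $w$ and $k$, $\|\nabla\Phi(w)\|^2\ge\mu\Phi(w)$ and $\|\nabla\Phi_k(w)\|^2\ge\mu\Phi_k(w)$.

We put $\kappa=L/\mu$. Clients are *identical* if their sample losses have the same law. In the *heterogeneous* case there is no such restriction.

**Definition 1** (Algorithms). The clients are the nodes of a connected graph and share a random seed. In each round, every client makes $T$ sequential queries and then sends arbitrary messages to its neighbors. A query returns the value and gradient of one sample loss at any chosen point.

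- With *fresh samples*, every query draws a new $\xi\sim\mathcal D_k$.
- With *stored samples*, a query may instead reuse any sample that the client drew earlier.

After the last round, a designated client outputs $\hat w$.

Memory, computation and message size are unrestricted. The fresh model includes FedAvg, SCAFFOLD, gradient tracking, momentum, Adam and Polyak step sizes. A minibatch of size $b$ counts as $b$ queries.

**Definition 2** (Round complexity). $R^*$ is the least $R\ge1$ such that, in every dimension, some $R$-round algorithm achieves $\mathbb E\Phi(\hat w)\le\epsilon\Phi(0)$ on all instances of the class.

Throughout, $\epsilon\le1/10$, $\Lambda=\log(1/\epsilon)$, and $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$.

## 3 THE SERVER SETTING

A server corresponds to the complete graph.

**Theorem 1.** *Under Assumptions 1–3, for all $N\ge2$ and $T\ge1$, we have $R^*\asymp1+\mathcal R\Lambda$, where $\mathcal R$ is the relevant entry of Table 1. For heterogeneous clients, the bound $R^*\gtrsim\kappa\Lambda$ holds even with exact gradients and with local PL constants of order $L$.*

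In three of the four cases, it is optimal either to pool all queries into minibatches or to let one client work alone. Local steps improve on both options only for identical clients with stored samples.

The proof also covers a single machine.

**Corollary 1.** *For $N=1$, the minimax number of queries is $\Theta(\kappa^2\Lambda)$ with fresh samples and $\Theta(\kappa^{3/2}\Lambda)$ with stored samples.*

Arjevani et al. (2023) asked whether the $\varepsilon^{-4}$ rate of SGD for stationary points is optimal when samples are smooth but are queried once. As a by-product, our construction shows that it is.

**Corollary 2.** *There is $c>0$ with the following property. Let $\varepsilon\le c\min\{\varsigma,\sqrt{L\Delta}\}$. In sufficiently high dimension, consider any randomized algorithm making at most $c\Delta L\varsigma^2/\varepsilon^4$ fresh queries. There are an $L$-smooth $F$ with $F(0)-\inf F\le\Delta$ and a centered Gaussian $\zeta$ with $\mathbb E\|\zeta\|^2\le\varsigma^2$ such that, on the samples $F+\langle\zeta,\cdot\rangle$, the output has $\mathbb E\|\nabla F(\hat w)\|>\varepsilon$.*

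## 4 THE DECENTRALIZED SETTING

Let $D$ be the diameter of the graph, and let $V(r)$ be the largest number of nodes in a ball of radius $r$. Define
$$\tau(q)=\min_{r=0,1,2,\dots}\left\{r+\frac{q}{TV(r)}\right\}.$$
Up to constants, this is the number of rounds needed to collect $q$ gradients at one node.

**Theorem 2.** *Under Assumptions 1–3, the following hold on every connected graph.*

*(a) For identical clients with fresh samples, $R^*\asymp1+\kappa\,\tau(\kappa)\Lambda$.*

*(b) For identical clients with stored samples, $R^*\gtrsim S\Lambda$, where $S=\max_{1\le q\le\kappa}\kappa\,\tau(q)/\sqrt q$. On vertex-transitive graphs, $R^*\lesssim1+S\Lambda\log^2\kappa$.*

*(c) Suppose two disjoint sets of $\alpha N$ nodes each are at distance $\delta$, with $\alpha\kappa\ge\kappa_0$. For heterogeneous clients,*
$$\left(\alpha\delta\kappa+\frac{\kappa^{s}}{NT}\right)\Lambda\ \lesssim\ R^*\ \lesssim\ \left(D\kappa+\frac{\kappa^{s}}{NT}\right)\Lambda,$$
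*where $s=2$ for fresh samples and $s=3/2$ for stored samples.*

On rings, paths and grids of fixed dimension, one can take $\alpha\asymp1$ and $\delta\asymp D$, so (c) is tight. For example, consider a ring with fresh samples and $T\le\kappa$. Heterogeneous clients need $\Theta((N\kappa+\kappa^2/(NT))\Lambda)$ rounds. Identical clients need $\Theta((\kappa^{3/2}/\sqrt T+\kappa^2/(NT))\Lambda)$.

## A APPENDIX

### A.1 NOTATION

Norms are Euclidean. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a $C^1$ function it suffices to check that its derivative along every unit-speed line is $L$-Lipschitz.

A nonnegative $L$-smooth $f$ satisfies $\|\nabla f\|^2\le2Lf$. The function $\tau$ is nondecreasing, and $\tau(Aq)\le A\tau(q)$ for $A\ge1$. We write $\mathcal N_p$ for the Gaussian law $\mathcal N(0,I/p)$ on $\mathbb R^p$.

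### A.2 CONCLUSION

Smoothness, interpolation and the PL inequality explain linear convergence. They cannot explain an advantage of FedAvg over minibatch SGD for heterogeneous clients, because no algorithm with fresh samples has such an advantage in the worst case.

Our bounds concern high dimension and use one smoothness constant for the samples and the objective. Theorem 2(c) leaves a gap on graphs such as expanders, and Theorem 2(b) leaves a logarithmic gap on vertex-transitive graphs.

### A.3 RELATED WORK

Linear convergence of SGD under interpolation and the PL inequality is due to Bassily et al. (2018). Maralappanavar et al. (2023) extended it to server and decentralized FedAvg. Qin et al. (2022) gave upper and lower bounds for local SGD on overparameterized models. Wu et al. (2024) showed that local steps help under PL when the second-order heterogeneity is below the PL constant. These works analyze particular algorithms.

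For convex losses, Woodworth et al. (2021) found the minimax rate with identical clients and bounded variance, up to logarithms. Patel et al. (2024) treated heterogeneous convex clients with a shared optimum. Novoselov et al. (2026) studied convex interpolation with fresh and stored samples. They asked for the minimax rates under PL and for their dependence on the oracle. Theorem 1 answers this for a common smoothness constant, and shows that the two oracles have different rates.

Yue et al. (2023) proved the lower bound $\Omega(\kappa\Lambda)$ for exact gradients. Bai et al. (2024) extended it to finite sums and networks for linear-span algorithms, without requiring PL clients. Masiha et al. (2026) treated Łojasiewicz-type conditions with bounded variance. Peng et al. (2026) obtained tight finite-sum bounds under individual smoothness when components can be revisited, and our stored-sample bound is the counterpart of theirs. For stationary points, Arjevani et al. (2023) proved $\Omega(\varepsilon^{-4})$ with non-smooth noise and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. A lower bound that remains valid under sample reuse cannot give $\kappa^2$, by Corollary 1.

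We borrow the following ideas:

- hidden chains and the soft projection, from Carmon et al. (2020);
- geometric scaling along a chain, from Yue et al. (2023);
- smoothing the indicator of the current link, from Arjevani et al. (2023);
- tracking which queries can influence which, from Woodworth et al. (2018);
- splitting a chain by parity, from Arjevani & Shamir (2015).

A quantity like $\tau$ appears in Tyurin & Richtárik (2024). Our upper bounds use recursive and nested variance reduction (Nguyen et al., 2017; Zhou et al., 2018). Its $\sqrt T$ gain from local work was found by Murata & Suzuki (2021) and Patel et al. (2022).

### A.4 USEFUL LEMMAS

Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. Then $\|\rho\|<1$, and the first two derivatives of $\rho$ are bounded by absolute constants. The Jacobian $\rho'(y)$ multiplies the direction $y$ by $(1+\|y\|^2)^{-3/2}$ and its orthogonal complement by $(1+\|y\|^2)^{-1/2}$.

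**Lemma 1.** *If $\|y\|\ge1$, $\|u\|\ge0.9$ and $\langle u,\rho(y)\rangle\le1/2$, then for all $A,B\ge0$,*
$$\|Ay-B\rho'(y)u\|^2\ge\tfrac15\left(\|Ay\|^2+\|B\rho'(y)u\|^2\right).$$

*Proof:* Since $\|\rho(y)\|\ge1/\sqrt2$, the cosine between $u$ and $y$ is at most $0.8$. The map $\rho'(y)$ keeps the sign of the component along $y$ and shrinks it more than the orthogonal component. So the cosine between $\rho'(y)u$ and $y$ is also at most $0.8$. Now expand the square. □

**Lemma 2.** *Let $H\ge0$ be $C$-smooth, and let $\ell$ be linear with $\|\nabla\ell\|\le C$ and $|\ell|\le C\sqrt H$. Then $\ell\sqrt H$ is $\mathcal O(1)$-smooth.*

*Proof:* On $\{H>0\}$ we have $\|\nabla\sqrt H\|\lesssim1$, and $\|\nabla^2\sqrt H\|\lesssim H^{-1/2}$ almost everywhere. Hence $\nabla(\ell\sqrt H)$ is $\mathcal O(1)$-Lipschitz on segments that avoid $\{H=0\}$.

Also, $|\ell\sqrt H|\lesssim H$, the gradient has norm $\lesssim\sqrt H$, and $\sqrt H$ is $\mathcal O(1)$-Lipschitz. So the gradient vanishes on $\{H=0\}$ and grows at most linearly away from that set. This covers the remaining segments. □

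**Lemma 3.** *Let $u,\xi_1,\dots,\xi_q\sim\mathcal N_p$ be independent, with $q\le\sigma^2/200$. A randomized procedure sees all the vectors $Y_i=u+\sigma\xi_i$ and then $q$ adaptively chosen exact linear measurements of $u$. It outputs $y$ with $\|y\|\le1$. Then $\Pr(\langle u,y\rangle\ge0.1)\to0$ as $p\to\infty$, uniformly over procedures.*

*Proof:* Put $\bar u=\sum_iY_i/(q+\sigma^2)$. Then $\|\bar u\|^2\to q/(q+\sigma^2)\le1/200$ in probability. The residual $u-\bar u$ is independent of the $Y_i$. It is a centered isotropic Gaussian with variance at most $1/p$ per coordinate.

Treat $y$ as one more measurement and orthonormalize the measurement directions in order. Conditionally on the past, each new coordinate of the residual is centered with variance at most $1/p$. Thus $\mathbb E\langle u-\bar u,y\rangle^2\le(q+1)/p$. Since $200^{-1/2}<0.1$, the claim follows. □

### A.5 PROOF OF THEOREM 1

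The proof has four steps. We construct a smooth PL function (Lemmas 4 and 5), hide it with smooth noise (Lemmas 6–8), split it between heterogeneous clients (Lemma 9), and give the matching algorithms (Lemma 10). The lemmas hold on any graph.

#### A.5.1 USEFUL LEMMAS TO PROVE THEOREM 1

**The hard function.** Fix integers $n\ge4$ and $J\ge1$. Put $M=J+n-1$ and $a_j=e^{-j/n}$. The variable is $w=(x_1,\dots,x_M,z)$, with every block in $\mathbb R^p$.

Link $j$ has two hidden vectors, a direction $v_j$ and a key $u_j$. They are *admissible* if $\|v_j\|=1$ and $0.9\le\|u_j\|\le1.1$. Define
$$t_j=\langle v_j,\rho(x_j/a_j)\rangle,\qquad s_j=\langle u_j,\rho(z/a_j)\rangle .$$

Let $g(t)=1$ for $t\le0.1$, $g(t)=0$ for $t\ge0.5$, and $g(t)=\cos^2(\frac{5\pi}4(t-0.1))$ in between. Then $g'^2=(5\pi/2)^2g(1-g)$, and
$$g\ge\tfrac17\ \text{ on }t\le0.4,\qquad |g'|\ge2\ \text{ on }[0.2,0.4],\qquad g'^2\ge4g\ \text{ on }t\ge0.4. \tag{1}$$

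Fix a nondecreasing $C^2$ function $\phi$ that equals $0$ on $t\le0.2$ and $\pi/2$ on $t\ge0.4$. With $\phi_j=\phi(t_j)$, put
$$\pi_j=\prod_{i\le j}\sin^2\phi_i,\qquad\theta_j=\pi_{j-1}\cos^2\phi_j .$$
Then $\sum_j\theta_j\le1$. The weight $\theta_j$ is a smooth indicator that $j$ is the first unfinished link.

Set $\lambda=1/(24\sup\phi')<1/100$ and $\nu=\lambda/40$, and let
$$W(y)=(\|y\|-1)_+^2,\qquad h(t,s)=4-s-(1-g(s))(1+t).$$
For $\omega\in[0,1]^M$ define
$$G(w)=\nu\|z\|^2+\sum_ja_j^2\big[W(x_j/a_j)+g(t_j)\big],\qquad F_\omega(w)=G(w)+\lambda\sum_j\omega_ja_j^2\theta_jh(t_j,s_j).$$
We write $F$ for $F_\omega$ when all $\omega_j=1$.

Each link starts on a plateau of $g$, where $v_j$ is invisible. For the first unfinished link, $h$ pulls $z$ towards $u_j$. Once $z$ is well correlated with $u_j$, the plateau tilts and reveals $v_j$. When the link is finished, $z$ is free for the next key.

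We have $0\le h(t_j,s_j)\le6$, and $\theta_j\le7g(t_j)$ by (1). Therefore
$$G\le F_\omega\le2G. \tag{2}$$
Both functions vanish at $x_j=a_jv_j$, $z=0$. Summing geometric series gives
$$\sum_{i\ge j}a_i^2\le2na_j^2,\qquad \sum_{i\ge j}a_i^2\ge e^{-2}na_j^2\ \ (j\le J),\qquad \sum_{i\ge J}a_i^2\ge(1-e^{-2})e^{-2(J-1)/n}G(0). \tag{3}$$

The next lemma shows that all links can share $z$ at only a constant cost in smoothness.

**Lemma 4.** *Let $f_1,\dots,f_M$ be $1$-smooth, with $|f_j|\le a_j^2$ and $\|\nabla f_j\|\le a_j$. Then $\sum_j\theta_jf_j$ is $C$-smooth. Moreover, $G$ and $F_\omega$ are $C$-smooth.*

*Proof:* Put $\beta_i=\sin^2\phi_i$. Each $\theta_j$ is affine in each $\beta_i$ and involves only $i\le j$. For $i<k$, telescoping gives
$$\sum_j\Big|\frac{\partial\theta_j}{\partial\beta_i}\Big|\le2\pi_{i-1},\qquad \sum_j\Big|\frac{\partial^2\theta_j}{\partial\beta_i\partial\beta_k}\Big|\le2\Pi,\quad\text{where }\Pi=\prod_{l<k,\ l\ne i}\beta_l .$$
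We have $|d\beta/d\phi|=2\sqrt{\beta(1-\beta)}$, $|d^2\beta/d\phi^2|\le2$ and $\Pi\sqrt{\beta_i}\le\sqrt{\pi_{i-1}\pi_{k-1}}$. Writing $\partial_i=\partial/\partial\phi_i$, we get
$$\sum_j|\partial_i\theta_j|\le4\sqrt{\theta_i},\qquad\sum_j|\partial_i^2\theta_j|\le4,\qquad\sum_j|\partial_i\partial_k\theta_j|\le8\sqrt{\theta_i\theta_k}. \tag{4}$$

Move along a unit-speed line whose velocity in block $x_i$ has norm $e_i$. Then $a_i|\dot\phi_i|\lesssim e_i$ and $a_i^2|\ddot\phi_i|\lesssim e_i^2$. Since $a_j\le a_i$ whenever $\theta_j$ involves $\phi_i$, (4) and Cauchy–Schwarz give
$$\sum_ja_j|\dot\theta_j|\lesssim\sum_i\sqrt{\theta_i}\,e_i\le1,\qquad\sum_ja_j^2|\ddot\theta_j|\lesssim\Big(\sum_i\sqrt{\theta_i}\,e_i\Big)^2+\sum_ie_i^2\le2 .$$
Hence $\sum_j(\ddot\theta_jf_j+2\dot\theta_j\dot f_j+\theta_j\ddot f_j)$ is bounded by an absolute constant.

Finally, $G$ is a sum of $C$-smooth functions of separate blocks. The functions $a_j^2h(t_j,s_j)$ satisfy the hypotheses up to a constant factor, which handles $F_\omega$. □

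Next, we prove the PL inequality.

**Lemma 5.** *If all $\omega_j\ge1/4$, then $\|\nabla F_\omega\|^2\ge cF_\omega/n$ everywhere.*

*Proof:* Write $\partial F_\omega/\partial t_i=-a_i^2\gamma_i$. The dependence through $\phi_i$ contributes only when $t_i\in[0.2,0.4]$. By (4), that contribution is at most $24\lambda\sup\phi'\cdot a_i^2=a_i^2$ in absolute value. So (1) gives
$$\gamma_i\ge\tfrac12|g'(t_i)|+\lambda\omega_i\theta_i(1-g(s_i)),\qquad\gamma_i=0\ \text{ if }t_i\ge\tfrac12 . \tag{5}$$

With $y=x_i/a_i$, we have $\nabla_{x_i}F_\omega=a_i(\nabla W(y)-\gamma_i\rho'(y)v_i)$. Either one of the two terms vanishes or Lemma 1 applies. Furthermore, $\|\nabla W\|^2=4W$, and either $\|\rho'(y)v_i\|^2\ge1/125$ or $W(y)\ge1$. Thus
$$\|\nabla_{x_i}F_\omega\|^2\gtrsim a_i^2\big(W(x_i/a_i)+\min\{\gamma_i^2,1\}\big). \tag{6}$$

Let $j$ be the first index with $t_j<0.4$. If there is none, set $j=M+1$ and read $a_j$ as $0$. We bound the parts of $G$ in turn.

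- By (1), (5) and (6), all the $W$ terms and the $g$ terms with $i<j$ sum to $\mathcal O(\|\nabla F_\omega\|^2)$.
- By (3), the $g$ terms with $i\ge j$ sum to at most $2na_j^2$.
- Since $\theta_i=0$ for $i<j$, we have $\|\nabla_zF_\omega-2\nu z\|\lesssim a_j$. So $\|z\|^2\lesssim\|\nabla F_\omega\|^2+a_j^2$.

Hence $G\lesssim\|\nabla F_\omega\|^2+na_j^2$. By (2), it remains to show that $\|\nabla F_\omega\|\gtrsim a_j$ when $j\le M$.

If $t_j\ge0.2$, then $\gamma_j\ge1$ and (6) suffices. Otherwise $\theta_j=1$ and all other $\theta_i$ vanish. If in addition $s_j\ge1/2$, then $\gamma_j\ge\lambda/4$ and (6) suffices again.

In the last case, $s_j<1/2$. Put $y=z/a_j$. Since $\partial_sh\le-1$,
$$\nabla_zF_\omega=a_j\big(2\nu y-B\rho'(y)u_j\big)\quad\text{with }B\ge\lambda/4=10\nu .$$
If $\|y\|\le1$, then $\|\rho'(y)u_j\|\ge0.3$, so this vector has norm at least $\nu a_j$. If $\|y\|\ge1$, Lemma 1 gives norm at least $\nu a_j/2$. □

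**The sample losses.** Each noise vector below has law $\mathcal N_p$, except that it is replaced by $0$ if its norm exceeds $2$.

For fresh samples, put $\sigma=\sqrt{\nu n}/(2e\lambda)$ and
$$f_\xi=F+\tfrac12\sqrt{\nu G}\,\langle\xi,z\rangle . \tag{7}$$
For stored samples, choose $1\le\sigma\le n$ and let $\xi=(\xi_1,\dots,\xi_M)$ have independent components. With $\chi(y)=1-g(5y)$, put
$$f_\xi=F-\lambda\sigma\sum_j\theta_ja_j^2\,\chi\Big(\frac G{na_j^2}\Big)\langle\xi_j,\rho(z/a_j)\rangle . \tag{8}$$

**Lemma 6.** *In both cases $\mathbb Ef_\xi=F$ and $0\le f_\xi\le3G$, so Assumption 2 holds. The samples (7) are $C$-smooth and the samples (8) are $C\sigma$-smooth.*

*Proof:* The noise is symmetric, which gives the mean. In (7), $\sqrt\nu\|z\|\le\sqrt G$. So $|f_\xi-F|\le G$, and Lemma 2 gives smoothness.

In (8), $\chi(y)\le50y$, so $|f_\xi-F|\le100\lambda\sigma G/n\le G$. Where $\chi'\ne0$, we have $\|\nabla G\|^2\lesssim G\le na_j^2$. Thus $\chi(G/(na_j^2))$ has first derivative $\mathcal O(1/a_j)$ and second derivative $\mathcal O(1/a_j^2)$, and Lemma 4 gives smoothness.

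The bounds on $f_\xi$ now follow from (2). □

**Truncated losses.** Call a point *$j$-blind* if $t_i<0.1$ for all $i\ge j$ and $s_j<0.1$. On this open set, $G=G^{(j)}$ and
$$F_\omega=F_\omega^{(j)}-\lambda\omega_j\pi_{j-1}a_j^2\langle u_j,\rho(z/a_j)\rangle . \tag{9}$$
Here $G^{(j)}$ and $F_\omega^{(j)}$ are obtained from $G$ and $F_\omega$ by setting $s_j=0$ and $t_i=0$ for $i\ge j$. Like $\pi_{j-1}$, they involve only the hidden vectors of links before $j$.

If $\omega_j=0$, then (9) holds without the condition on $s_j$. For $j\le J$, (3) gives $G^{(j)}\ge e^{-2}na_j^2$ everywhere.

The *past* of a query is the set of queries whose replies could have reached its client by that time. It depends only on the graph.

**Lemma 7.** *Let all clients hold the samples (7), or all hold the samples (8), with the corresponding oracle. Let $q\le\sigma^2/200$. Suppose the queries have fixed labels in $\{1,\dots,J\}$, such that the past of each query contains no larger label and at most $q$ equal labels. For $p$ large enough, every algorithm has admissible hidden vectors for which*
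$$\Pr\Big(G(\hat w)\ge\sum_{i\ge J}a_i^2\Big)\ge0.9,\qquad\text{and hence}\qquad\mathbb EF(\hat w)\ge\tfrac13e^{-2(J-1)/n}F(0). \tag{10}$$

*Proof:* Draw the $v_j$ uniformly on the sphere and $u_j\sim\mathcal N_p$, independently. Define an *ideal run* of the algorithm. In it, a query with label $j$ is answered using the formulas valid at $j$-blind points, with untruncated Gaussian noise. We first describe how such a reply depends on $u_j$.

*Stored samples.* The factor $\chi$ for link $j$ equals $1$, since $e^{-2}>0.1$. By (8) and (9), the reply depends on $(u_j,\xi_j)$ only through $u_j+\sigma\xi_j$. It involves no $\xi_i$ with $i>j$.

*Fresh samples.* The ideal sample is
$$F^{(j)}+A(w)\langle\xi,z\rangle-B(w)\langle u_j,z\rangle,\qquad A=\tfrac12\sqrt{\nu G^{(j)}},\quad B=\frac{\lambda\pi_{j-1}a_j^2}{\sqrt{a_j^2+\|z\|^2}} .$$
Here $A\ge\sigma\lambda a_j$ and $0\le B\le\lambda a_j$. So $\beta=B(w)/A(w)\le1/\sigma$ at the query point. Given the earlier links, the reply is determined by the number $\langle u_j,z\rangle$ and the vector $\xi-\beta u_j$.

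Generate the sample as $\xi=-\beta\sigma\xi'+\sqrt{1-\beta^2\sigma^2}\,\xi''$, with new independent $\xi',\xi''\sim\mathcal N_p$. Since $\beta$ is fixed before they are drawn, $\xi$ has law $\mathcal N_p$ independently of everything earlier. Moreover,
$$\xi-\beta u_j=-\beta(u_j+\sigma\xi')+\sqrt{1-\beta^2\sigma^2}\,\xi''.$$
So the reply uses one noisy copy of $u_j$ and one exact linear measurement of it.

*Every ideal query is blind.* Consider a query with label $j$. Its point is independent of $v_j,\dots,v_M$. Thus $t_i<0.1$ for all $i\ge j$, with probability tending to $1$ as $p\to\infty$.

The point depends on $u_j$ through at most $q$ noisy copies and $q$ linear measurements. With fresh samples, Lemma 3 gives $s_j<0.1$ with probability tending to $1$.

With stored samples, the copies are chosen adaptively among finitely many samples. For each fixed set of at most $q$ samples, rerun the past of the query with the copies from all other samples replaced by $0$. The actual query point is one of the resulting points. Apply Lemma 3 to each of them and take a union bound.

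*Conclusion.* The number of queries does not depend on $p$. So, with probability tending to $1$ uniformly over algorithms, all ideal queries are blind, the hidden vectors are admissible, and no noise vector is truncated. On this event the real and ideal runs coincide, by induction over the queries.

The ideal output is independent of $v_J,\dots,v_M$. It therefore has $g(t_i)=1$ for all $i\ge J$ with probability tending to $1$. Averaging over the hidden vectors gives the first claim. The second follows from (2) and (3). □

The samples may also come from a finite dataset. Take a large dataset of independent pairs $\pm\xi$. Its mean loss is exactly $F$, and with high probability no pair is drawn twice.

**Lemma 8.** *For identical clients, $R^*\gtrsim\kappa\tau(\kappa)\Lambda$ with fresh samples. With stored samples, $R^*\gtrsim\kappa\tau(q)\Lambda/\sqrt q$ for every $1\le q\le\kappa$.*

*Proof:* Let $q\ge1$ be an integer. We label the queries of an $R$-round algorithm by consecutive time windows.

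If $q\le T$, cut each round into $\lceil T/q\rceil$ windows of at most $q$ steps. Then $J\le2RT/q\le2R/\tau(q)$.

If $q>T$, let $r\ge1$ be maximal with $rTV(r-1)\le q$, and use windows of $r$ rounds. Within a window, information travels at most $r-1$ edges, so the labels satisfy Lemma 7. Maximality gives $\tau(q)\le2r+1\le3r$.

In both cases $J-1\le3R/\tau(q)$. By (10), success requires $J-1\ge\frac n2\log\frac1{3\epsilon}\ge n\Lambda/4$. Hence
$$R\ge n\,\tau(q)\Lambda/12 .$$

It remains to choose the parameters. Multiply the samples by a constant to make them $L$-smooth. By Lemmas 5 and 6, Assumptions 1–3 then hold if $n\le c\kappa$ in case (7), or if $n\sigma\le c\kappa$ in case (8).

For fresh samples take $n=\lfloor c\kappa\rfloor$ and $q=\lfloor\sigma^2/200\rfloor\asymp\kappa$.

For stored samples take $\sigma=\sqrt{200q}$ and $n=\lfloor c\kappa/\sigma\rfloor$. The condition $\sigma\le n$ holds when $q$ is at most a small constant times $\kappa$. Changing $q$ by a constant factor changes $\tau(q)/\sqrt q$ by at most a constant factor. This covers all real $q\in[1,\kappa]$. □

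Splitting the chain between two groups of clients destroys the local PL inequality. The next lemma restores it with one extra variable.

**Lemma 9.** *Suppose disjoint sets $\mathcal S_1,\mathcal S_2$ of $\alpha N$ nodes each are at distance $\delta$, with $\alpha\kappa\ge C$. Then heterogeneous clients need $R^*\gtrsim\alpha\delta\kappa\Lambda$ rounds for every $T$. This holds with exact gradients and local PL constants of order $L$.*

*Proof:* Let $F_1$ and $F_2$ be $F_\omega$ with $\omega$ the indicator of the odd and the even links, respectively. Add a variable $y\in\mathbb R$ and put
$$b_i=\sqrt{F_i+y^2},\qquad\Psi_1=(b_1+2y)^2,\qquad\Psi_2=(b_2-2y)^2 .$$
Clients in $\mathcal S_i$ hold the single loss $\Psi_i$, and the others hold $0$. Thus $\Phi=\alpha\Sigma$ with $\Sigma=\Psi_1+\Psi_2$.

*Smoothness, interpolation and local PL.* Since $\Psi_i=F_i+5y^2\pm4yb_i$, Lemma 2 shows that $\Psi_i$ is $C$-smooth. Both losses vanish where $G=y=0$. Elsewhere $|\partial_y(b_i\pm2y)|\ge1$, so $(\partial_y\Psi_i)^2\ge4\Psi_i$.

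*Global PL.* Let $b=\min\{b_1,b_2\}>0$. By (2), $\max\{b_1,b_2\}\le\sqrt2\,b$. Therefore
$$2G\le\tfrac12(b_1+b_2)^2\le\Sigma\le27b^2 .$$
Differentiation gives
$$\partial_y\Sigma=20y+4(b_1-b_2)\Big(1-\frac{y^2}{b_1b_2}\Big),\qquad\nabla_w\Sigma=\Big(1+\frac{2y}{b_1}\Big)\nabla F_1+\Big(1-\frac{2y}{b_2}\Big)\nabla F_2 .$$
If $|y|\ge b/4$, then $|\partial_y\Sigma|\ge3b$.

Otherwise $b^2\le3G$, and both coefficients in $\nabla_w\Sigma$ lie in $[1/2,3/2]$. At the given point, $\nabla_w\Sigma$ is then a multiple of $\nabla F_\omega$, with factor at least $1$, for some $\omega\in[1/4,3/4]^M$. So Lemma 5 applies.

In both cases $\|\nabla\Sigma\|^2\gtrsim\Sigma/n$. After scaling, Assumptions 1–3 hold with $n=\lfloor c\alpha\kappa\rfloor\ge4$.

*Progress.* Cut time into windows of $\delta$ rounds. In window $i$, give label $i+1$ to the queries of the group that has $\omega_i=1$, and label $i$ to those of the other group. The remaining clients learn nothing from their own queries.

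No reply passes between the two groups within a window, so no query has a larger label in its past. A client making a query with label $j$ has $\omega_j=0$. By (9), its ideal reply involves only the links before $j$. Its query point is therefore independent of $v_j,\dots,v_M$.

The coupling in Lemma 7 now gives the first part of (10), with $J=\lceil R/\delta\rceil+1$. Since $\Sigma\ge2G$ and $\Sigma(0)\le4G(0)$, the second part holds for $\Sigma$. Success requires $\lceil R/\delta\rceil\ge n\Lambda/4$, and so $R\ge\delta n\Lambda/8$. □

**The algorithms.** Choose $K\ge0$ and integers $1=m_0,m_1,\dots,m_K=m\le\kappa$, each dividing the next. A *level-$\ell$ block* is an interval $[am_\ell,(a+1)m_\ell]$ with $a$ an integer and $\ell<K$. The mixed-radix digits of any $i<m$ decompose $[0,i]$ into such blocks, longest first.

An epoch takes $m$ steps $w_{i+1}=w_i-d_i/(2L)$. The direction $d_i$ is the sum of:

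- an estimate of $\nabla\Phi(w_0)$ from at least $5\kappa$ samples;
- for each block $[i',i'']$ in the decomposition of $[0,i]$, an estimate of $\nabla\Phi(w_{i''})-\nabla\Phi(w_{i'})$.

Each estimate is computed once, from new samples. A level-$\ell$ block uses at least $Km_\ell m_{\ell+1}$ samples, each queried at both endpoints. With heterogeneous clients, all clients contribute equally to every estimate. The case $K=0$ is minibatch SGD and needs only fresh samples.

**Lemma 10.** *Each epoch satisfies $\mathbb E\Phi(w_m)\le(1-\frac m{10\kappa})\Phi(w_0)$.*

*Proof:* Put $e_i=d_i-\nabla\Phi(w_i)$ and $\Delta_i=w_{i+1}-w_i$. Smoothness and the PL inequality give
$$\Phi(w_{i+1})\le\Big(1-\frac1{4\kappa}\Big)\Phi(w_i)+\frac{\|e_i\|^2}{4L}-\frac L2\|\Delta_i\|^2 . \tag{11}$$

The errors of different estimates are martingale differences, so their variances add. The first estimate has variance at most $2L\Phi(w_0)/(5\kappa)$. By Cauchy–Schwarz, a level-$\ell$ estimate has conditional variance at most $L^2/(Km_{\ell+1})$ times the sum of $\|\Delta_i\|^2$ over its block. It is used in at most $m_{\ell+1}$ steps. Summing over the $K$ levels,
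$$\sum_i\mathbb E\|e_i\|^2\le\frac{2Lm}{5\kappa}\Phi(w_0)+L^2\sum_i\mathbb E\|\Delta_i\|^2 .$$

Now unroll (11). The weights lie in $[3/4,1]$, so the $\|\Delta_i\|^2$ terms have a nonpositive total. The remaining factor is $(1-\frac1{4\kappa})^m+\frac m{10\kappa}\le1-\frac m{10\kappa}$. □

Thus $\mathcal O(\kappa\Lambda/m)$ epochs suffice.

One client, the root, stores the iterates. Alone, it computes an estimate from $q$ samples in $\mathcal O(q/T)$ rounds, counted fractionally. With $V$ clients within distance $r\ge1$, it needs $\mathcal O(r+q/(TV))$ rounds, by broadcasting the points and collecting the sums.

#### A.5.2 COMPLETING THE PROOF OF THEOREM 1

On the complete graph, $\tau(q)=\min\{q/T,\ 1+q/(NT)\}$.

*Lower bounds.* Lemma 8 gives the entry for identical clients with fresh samples. For stored samples, use $q=\kappa$, and also $q=T$ if $T\le\kappa$.

The heterogeneous class contains these instances, which gives the terms $\kappa^2/(NT)$ and $\kappa^{3/2}/(NT)$. Lemma 9 with $\delta=1$ and $\alpha=\lfloor N/2\rfloor/N$ gives the term $\kappa$.

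*Upper bounds with fresh samples.* Take $K=0$. An epoch costs $\mathcal O(1+\kappa/(NT))$ rounds with all clients. If the clients are identical, it can instead be run on one client in $\mathcal O(\kappa/T)$ rounds.

*Upper bounds with stored samples.* Take $K=1$ and $m=\lfloor\sqrt\kappa\rfloor$, so there are $\mathcal O(\sqrt\kappa\Lambda)$ epochs. An epoch costs $\mathcal O(\sqrt\kappa+\kappa/(NT))$ rounds with all clients, or $\mathcal O(\kappa/T)$ on one client.

The remaining case is identical clients with $T\le\kappa$. Take $K=2$, $m_1=\lfloor\sqrt T\rfloor$ and $m=m_1\lfloor\sqrt\kappa/m_1\rfloor$. The root computes the level-0 estimates alone, and all clients share the others. An epoch costs
$$\mathcal O\Big(\frac{mm_1}T+\frac m{m_1}+\frac\kappa{NT}\Big)=\mathcal O\Big(\sqrt{\frac\kappa T}+\frac\kappa{NT}\Big)$$
rounds. Multiplying by the number of epochs gives Table 1.

The same arguments with $N=T=1$, where $\tau(q)=q$, prove Corollary 1. □

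### A.6 PROOF OF THEOREM 2

The lower bounds are Lemmas 8 and 9, together with $\tau(q)\ge q/(NT)$. We prove the upper bounds.

(a) Let $r$ attain $\tau(\kappa)$, and place the root at the center of a largest ball of radius $r$. With $K=0$, each of the $\mathcal O(\kappa\Lambda)$ epochs costs $\mathcal O(\tau(\kappa))$ rounds.

(b) On a vertex-transitive graph, one root attains $V(r)$ for every $r$. Take $m_\ell=2^\ell$ and $K=\lfloor\log_2\sqrt\kappa\rfloor$. Over the whole run there are $\mathcal O(\kappa\Lambda/2^\ell)$ level-$\ell$ estimates, each costing $\mathcal O(K\tau(4^\ell))$ rounds. Each level thus costs $\mathcal O(KS\Lambda)$. The first estimates of the epochs cost $\mathcal O(\sqrt\kappa\,\tau(\kappa)\Lambda)=\mathcal O(S\Lambda)$.

(c) An estimate from $q$ samples shared by all clients costs $\mathcal O(D+q/(NT))$ rounds. Use $K=0$ for fresh samples, and $K=1$ with $m=\lfloor\sqrt\kappa\rfloor$ for stored samples. □

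### A.7 PROOF OF COROLLARY 2

Take $J=n$ and the samples $F+\lambda\sigma\langle\xi,z\rangle$ with untruncated $\xi\sim\mathcal N_p$. They are $C$-smooth, their gradient variance is $\lambda^2\sigma^2$, and $F(0)\le4n$.

The fresh-sample argument in Lemma 7 used only two facts about $A$. It involves no hidden vectors from links $i\ge j$, and $A\ge\sigma\lambda a_j$. Both hold for $A\equiv\lambda\sigma$.

Let $q=\lfloor\sigma^2/200\rfloor$ and label the queries in consecutive groups of $q$. After at most $nq$ queries, (3) and (10) give $F(\hat w)\ge e^{-4}n$ with probability at least $0.9$. By Lemma 5, $\mathbb E\|\nabla F(\hat w)\|\ge c_1$ for an absolute constant $c_1>0$.

Replace every sample $f(w)$ by $af(w/b)$, where $a/b^2=L/C$ and $a/b=2\varepsilon/c_1$. Then $a\asymp\varepsilon^2/L$. Choose $n=\lfloor\Delta/(4a)\rfloor$ and $\lambda\sigma=c_1\varsigma/(2\varepsilon)$. The hypothesis on $\varepsilon$ gives $n\ge4$ and $q\ge1$.

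The rescaled instance has the required smoothness, initial gap and variance. Its output has expected gradient norm at least $2\varepsilon$, and $nq\asymp\Delta L\varsigma^2/\varepsilon^4$. □
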